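# Isotropization in the Randomized Cutting Plane Scheme: Amortized Analysis and Worst-Case SDPs

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The randomized cutting plane scheme minimizes a linear function over a convex body in $\mathbb R^n$ by repeatedly cutting through the best of $N$ random points. Its implementation recomputes an isotropizing matrix after each cut and assumes that successive sets look alike. We determine how much their shape can change under exact uniform sampling. Let $L\ge1$ be the logarithm of the required reduction of the cost gap, and let $N$ be fixed. A run may contain order $nL$ cuts. Yet, after the first cut, the squared affine-invariant distances between successive covariance matrices have expected sum $O(L+\ln n)$. For $2\le\kappa\le n^2/C$, with $C$ an absolute constant, the run splits into $O(\sqrt n\,\kappa^{-1/4}L)$ stretches within which the sets agree up to aspect ratio $\kappa$. A lazy rule keeps every set isotropic up to an absolute constant, with high probability, using $\tilde O(n^{3/2}L)$ samples instead of the usual $\tilde O(n^2L)$. For large $n$, a family of semidefinite programs shows that the number of stretches is of optimal order. It also shows that $\Omega(n^{3/2}L)$ samples are necessary when the body is accessed only by sampling its sublevel sets.**

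## I. INTRODUCTION

Random walks are efficient on a convex body that is close to isotropic position, so sampling-based optimization methods spend much of their effort maintaining this position. We study that effort for the problem

$$\min c^\top x\quad\text{subject to}\quad x\in\mathcal X, \tag{1}$$

where $\mathcal X\subset\mathbb R^n$ is a compact convex body, $n\ge2$ and $c\neq0$. We write $R$ for the range of the cost over $\mathcal X$ and $\alpha$ for the desired accuracy. Throughout, $L\doteq\ln(R/\alpha)\ge1$.

Dabbene, Shcherbakov and Polyak [3], [4] solve (1) by a Randomized Cutting Plane (RCP) version of the Deterministic Center-of-Gravity (DCG) method. Their implementation isotropizes each set with a matrix computed from the preceding one. It rests on the heuristic assumption that the two sets have similar geometry [3, Sec. VI-A]. We ask how far this assumption goes. *How many different geometries can one run pass through, and how many samples does it take to follow them?*

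The standard argument, due to Bertsimas and Vempala [1], treats each cut separately. A cut that retains a constant fraction of the volume changes the covariance by a bounded factor, and $\tilde O(n)$ new samples restore isotropy. This gives $O(nL)$ isotropizations and $\tilde O(n^2L)$ samples. The argument allows cuts in arbitrary directions. The cuts of RCP are parallel, and we show that both counts then drop by a factor $\sqrt n$ and, up to logarithms, by no more.

Section II fixes the notation, and Section III bounds the change of covariance by the concavity of the log-volume. In Section IV we show that only $O(L+\ln n)$ steps of a run change the shape appreciably (in expectation, for RCP with fixed $N$), and we bound the number of shapes at each tolerance $\kappa\ge2$. Section V gives a rule that decides from cost values alone when to isotropize. Section VI proves the lower bounds, on bodies defined by linear matrix inequalities (LMIs).

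Three lines of earlier work are close to ours. First, Kalai and Vempala [10] obtained $\tilde O(\sqrt n)$ phases and $\tilde O(n^{3/2})$ samples by replacing cuts with annealing. There, successive distributions overlap substantially. Here we keep the uniform distributions, and one matrix may serve sets whose volumes differ by a factor exponential in $\sqrt n$.

Second, Jia, Laddha, Lee and Vempala [9] preserve a trace bound on the covariance while a ball intersecting the body grows by a factor $1+n^{-1/2}$. Liu, Peng, Stepin and Tang [13] show that this bound can fail when an ellipsoid is doubled. They also prove that rounding a single body takes $\tilde\Theta(n^3)$ membership queries. Gao, Ji and Liu [7] determine the largest covariance inflation under a Gaussian tilt. These results do not determine how often the shape can change along a nested family. We know of no earlier sharp bound on this count, and of no lower bound on the samples needed to track the family beyond that for a single body.

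Third, Eldan and Klartag [5] showed that a small Brunn–Minkowski deficit forces similar covariances. Our comparison lemma builds on their idea. Their Corollary 2.4, combined with Lemma 3 below, already gives the upper bound of Theorem 2 when $\kappa$ is a large constant. It does not give the dependence on $\kappa$.

All results on RCP assume exact uniform samples, as provided by the Uniform Generating Oracle (UGO) of [3]. We count samples and make no claim about the number of Hit-and-Run steps.

## II. THE LOCALIZATION SETS AND THEIR SHAPE

Let $f(x)\doteq c^\top x-f^*$, where $f^*$ is the optimal value of (1). For $0<t\le R$, put

$$\mathcal X(t)\doteq\{x\in\mathcal X: f(x)\le t\}.$$

Let $V(t)$ be the volume of this set, $\Sigma(t)$ the covariance of its uniform distribution, and $r(t)\doteq V'(t)/V(t)$. The derivative $V'$ is proportional to the area of a section, and $V^{1/n}$ is concave by the Brunn–Minkowski theorem. Hence $r$ is continuous and nonincreasing, it is positive on $(0,R)$, and

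$$0\le r(t)\le n/t. \tag{2}$$

Both methods generate sets $\mathcal X_k=\mathcal X(t_k)$, where $t_0=R$ and $t_{k+1}=f(x_k)$. In DCG, $x_k$ is the center of gravity of $\mathcal X_k$. In RCP, it is the best of $N$ independent uniform points of $\mathcal X_k$. The *run* consists of the sets with $t_k\ge\alpha$.

Put $\xi_k\doteq\ln\big(V(t_k)/V(t_{k+1})\big)$. For DCG, Grünbaum's theorem [8] gives $0.45\le\xi_k\le1$. For RCP, note that $V(f(x))/V(t)$ is uniform on $[0,1]$ when $x$ is uniform in $\mathcal X(t)$; cf. [15]. The $\xi_k$ are therefore independent, and each is the maximum of $N$ independent standard exponentials.

For positive definite $P,Q$, let $\rho_1\ge\dots\ge\rho_n$ be the square roots of the eigenvalues of $P^{-1}Q$. Define

$$\delta(P,Q)\doteq\Big(\sum_i\ln^2\rho_i\Big)^{1/2},\qquad \mathsf{asp}(P,Q)\doteq\rho_1/\rho_n .$$

Thus $\mathsf{asp}(P,Q)$ is the aspect ratio of the inertia ellipsoid of a body with covariance $Q$, after isotropization by $P$. It ignores dilations, which do not affect Hit-and-Run. The quantity $2\delta$ is the Riemannian distance for the line element $\|S^{-1/2}\,\mathrm dS\,S^{-1/2}\|_F$ [2, Ch. 6].

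The letter $C$ denotes positive absolute constants, which may change from line to line. Linear images of log-concave vectors are log-concave. A real log-concave variable $Z$ has the following standard properties; see [14].

- **(F1)** Its density is at most $(\operatorname{Var}Z)^{-1/2}$. With Chebyshev's inequality, this implies $\mathbb P\{Z^2\ge \mathbb EZ^2/C\}\ge3/4$.
- **(F2)** $\mathbb EZ^4\le C(\mathbb EZ^2)^2$. If $Z\ge0$, then $\mathbb EZ^p\le p!\,(\mathbb EZ)^p$ for all integers $p\ge1$.

We also use a recent theorem of Letwin [12, Theorem 1.2]. For an isotropic log-concave vector $y$ of any dimension and any symmetric matrix $H$,

$$\operatorname{Var}(y^\top Hy)\le8\|H\|_F^2. \tag{3}$$

## III. A COMPARISON LEMMA

*Lemma 1 (Shape and volume):* Consider a compact convex subset of $[a,b]\times\mathbb R^n$ whose sections $\mathcal K_t$, $a\le t\le b$, all have nonempty interior. Let $V(t)$ and $\Sigma(t)$ be their volumes and covariances. Assume that $\ln V$ has finite one-sided derivatives $r(a),r(b)$ at the endpoints, and put

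$$D\doteq(b-a)\big(r(a)-r(b)\big).$$

Then

(i) $\delta^2(\Sigma(a),\Sigma(b))\le2D$;

(ii) the ratios $\rho_i$ of this pair satisfy $\max\{\rho_1,1/\rho_n\}\le5(D+2)$.

**Proof.** (i) As in [5], we apply a variance bound to a measure spread over all the sections. We take many points at a common level, which localizes that level.

Fix an integer $p\ge2$. For $\omega\in\mathbb R$, let $(s,x_1,\dots,x_p)$ have density proportional to $e^{\omega s}$ on the convex set $\{a\le s\le b,\ x_1,\dots,x_p\in\mathcal K_s\}$. Then $s$ has density proportional to $e^{\omega s}V(s)^p$. Given $s$, the $x_i$ are independent and uniform in $\mathcal K_s$. With $S(\omega)\doteq\mathbb E\,\Sigma(s)$, we have

$$S'(\omega)=\operatorname{Cov}(s,\Sigma(s)),\qquad \frac{\mathrm d}{\mathrm d\omega}\mathbb Es=\operatorname{Var}s.$$

Choose orthonormal vectors $u^1,\dots,u^{p-1}\in\mathbb R^p$ orthogonal to $(1,\dots,1)$, and set $y_l\doteq S^{-1/2}\sum_iu^l_ix_i$. Given $s$, the $y_l$ are centered and mutually uncorrelated, each with covariance $S^{-1/2}\Sigma(s)S^{-1/2}$. Hence $(y_1,\dots,y_{p-1})$ is isotropic, and it is log-concave.

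Put $H\doteq S^{-1/2}S'S^{-1/2}$. Conditioning on $s$, and then using Cauchy–Schwarz and (3), we get

$$(p-1)\|H\|_F^2=\operatorname{Cov}\Big(s,\sum_l y_l^\top Hy_l\Big)\le\sqrt{8(p-1)\operatorname{Var}s}\;\|H\|_F .$$

Thus $\|H\|_F^2\le8\operatorname{Var}s/(p-1)$. Since $\mathbb Es$ stays in $[a,b]$, for $\omega_1<\omega_2$ we obtain

$$4\delta^2\big(S(\omega_1),S(\omega_2)\big)\le(\omega_2-\omega_1)\int_{\omega_1}^{\omega_2}\|H\|_F^2\,\mathrm d\omega\le\frac{8(\omega_2-\omega_1)(b-a)}{p-1}.$$

Take $\omega_1=-p(r(a)+\eta)$ and $\omega_2=-p(r(b)-\eta)$, with $\eta>0$. By concavity of $\ln V$, the log-density of $s$ has slope at most $-p\eta$ in the first case and at least $p\eta$ in the second. As $p\to\infty$, the level $s$ therefore tends in probability to $a$ and to $b$, respectively. Since $\Sigma$ is continuous on $[a,b]$, we have $S(\omega_1)\to\Sigma(a)$ and $S(\omega_2)\to\Sigma(b)$. Letting $\eta\to0$ proves (i).

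(ii) We use the transport proof of the Brunn–Minkowski inequality [11], [6]. Take an arbitrary direction as the first coordinate. Let $T$ be the Knothe map between the uniform distributions on $\mathcal K_a$ and $\mathcal K_b$. It is triangular, with $d_i\doteq\partial T_i/\partial x_i>0$. For $0<\lambda<1$, the triangular map $(1-\lambda)x+\lambda T(x)$ is injective and takes values in $\mathcal K_{a+\lambda(b-a)}$. With expectations over $\mathcal K_a$, this gives

$$\frac{V(a+\lambda(b-a))}{V(a)}\ge\mathbb E\prod_i(1-\lambda+\lambda d_i)\ge(1-\lambda)^n+\lambda(1-\lambda)^{n-1}\sum_i\mathbb Ed_i .$$

Letting $\lambda\to0$ yields $(b-a)r(a)\ge\sum_i\mathbb E(d_i-1)$. The same argument for $T^{-1}$ yields $-(b-a)r(b)\ge\sum_i\mathbb E(d_i^{-1}-1)$. Add these inequalities, drop the nonnegative terms with $i>1$, and apply Jensen's inequality:

$$D+2\ge\mathbb E(d_1+d_1^{-1})\ge\exp|\mathbb E\ln d_1|.$$

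Here $\mathbb E\ln d_1$ is the difference between the entropies of the first marginals of the two bodies. A log-concave variable with standard deviation $\sigma$ has entropy between $\ln\sigma$ and $\ln(\sqrt{2\pi e}\,\sigma)$, by (F1) and the maximality of the Gaussian. The two standard deviations thus differ by a factor of at most $\sqrt{2\pi e}\,(D+2)\le5(D+2)$. □

## IV. SIMILARITY OF THE LOCALIZATION SETS

### A. Single step analysis

Lemma 1 applies to the family $\mathcal X(t)$, for which it has a useful multiplicative form.

*Lemma 2 (Effect of one cut):* For $0<a<b<R$,

$$\delta^2(\Sigma(a),\Sigma(b))\le2\,\ln\frac{V(b)}{V(a)}\,\ln\frac{r(a)}{r(b)}. \tag{4}$$

**Proof.** Fix $\eta>0$. Subdivide $[a,b]$ into intervals $[a',b']$ with $r(a')/r(b')\le1+\eta$. On each of them,

$$D=(b'-a')\,r(b')\Big(\frac{r(a')}{r(b')}-1\Big)\le(1+\eta)\ln\frac{V(b')}{V(a')}\,\ln\frac{r(a')}{r(b')}.$$

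Apply Lemma 1(i), the triangle inequality for $\delta$ and Cauchy–Schwarz, and let $\eta\to0$. □

For a cone whose apex is optimal and whose base is a level set, (4) holds with equality when $2$ is replaced by $1$.

### B. Overall analysis

The last factor in (4) telescopes along the run. Define

$$\Delta\doteq\sum_{k\ge1:\ t_{k+1}\ge\alpha}\delta^2\big(\Sigma(t_k),\Sigma(t_{k+1})\big).$$

*Theorem 1 (Total change of shape):* For every problem (1), DCG satisfies $\Delta\le2(L+\ln n+1)$. RCP with $N$ points per step satisfies

$$\mathbb E\Delta\le(6+4\ln N)(L+\ln n+1).$$

**Proof.** Condition on $t_1$, and assume $t_1>\alpha$, since otherwise $\Delta=0$. Let $\Lambda$ be the measure $-\mathrm d\ln r$ on $[\alpha,t_1]$. Concavity of $\ln V$ gives $r(t_1)\ge\xi_0/R$. By (2), the mass of $\Lambda$ is at most

$$L+\ln n+\big(\ln(1/\xi_0)\big)_+ .$$

The last term is less than $1$ for DCG. For RCP its mean is at most $1$, because $\mathbb P\{\xi_0\le x\}\le x$.

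Put $\xi(t)\doteq\xi_k$ for $t_{k+1}<t\le t_k$. Lemma 2 gives $\Delta\le2\int\xi(t)\,\mathrm d\Lambda(t)$. This settles DCG, where $\xi(t)\le1$.

For RCP it remains to show that $\mathbb E\,\xi(t)\le3+2\ln N$ for each fixed $t\le t_1$. The variable $\xi(t)$ is the length of the interval that covers a fixed point $v$ in the renewal process with increments $\xi_1,\xi_2,\dots$. These increments dominate standard exponentials. Hence an interval of length $x$ contains on average at most $1+x$ renewal points.

An increment of size $x$ covers $v$ only if it starts in $(v-x,v]$, and the increments have density at most $Ne^{-x}$. With $x_0=2\ln N$, it follows that

$$\mathbb E(\xi(t)-x_0)_+\le\int_{x_0}^\infty(x-x_0)(1+x)Ne^{-x}\,\mathrm dx=\frac{3+2\ln N}{N}\le3.\qquad\square$$

In [3], near-isotropy means that the centered set has covariance eigenvalues in $[\frac12,\frac32]$. If $\delta\le\frac12\ln\frac32$ at step $k$, then the covariance of $\mathcal X_k$ brings $\mathcal X_{k+1}$ to this position, up to translation. The heuristic of [3] is thus correct at all but $49(L+\ln n+1)$ of the DCG steps counted in $\Delta$. The dependence on $L$ in Theorem 1 cannot be improved, since DCG on the cone has $\Delta\ge L\ln2-1$.

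### C. The number of shapes

Small changes can accumulate. Let $p_\kappa$ be the least number of stretches of consecutive sets into which the run can be split so that $\mathsf{asp}(\Sigma(t_k),\Sigma(t_l))\le\kappa$ whenever $k,l$ lie in the same stretch. The covariance of any set in a stretch then serves all the others.

The next lemma is a variant of the subdivision argument used for adaptive cooling schedules in [17].

*Lemma 3 (Subdivision):* Suppose that $p$ intervals $[a_i,b_i]\subset[\alpha,R]$ have disjoint interiors and satisfy $(b_i-a_i)(r(a_i)-r(b_i))\ge D_0>0$. Then

$$p\le2L\big(1+\sqrt{n/D_0}\big).$$

**Proof.** At most $L/\ln2$ intervals have $b_i>2a_i$. The other $p'$ intervals satisfy $\sum(b_i-a_i)/a_i\le L/\ln2$. By (2), they also satisfy

$$\sum a_i\big(r(a_i)-r(b_i)\big)\le-\int_\alpha^Rt\,\mathrm dr(t)\le\alpha r(\alpha)+\int_\alpha^Rr(t)\,\mathrm dt\le n(1+L).$$

Cauchy–Schwarz now gives $p'\sqrt{D_0}\le\sqrt{nL(1+L)/\ln2}\le2L\sqrt n$. □

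*Theorem 2 (Number of shapes):* For $\kappa\ge2$, every run of DCG or RCP satisfies

$$p_\kappa\le1+2L+10\,\sqrt n\,\kappa^{-1/4}L.$$

**Proof.** If two levels have aspect ratio greater than $\kappa$, then $\max\{\rho_1,1/\rho_n\}>\sqrt\kappa$. By Lemma 1, the interval between them has

$$D\ge\max\big\{\tfrac18\ln^2\kappa,\ \tfrac15\sqrt\kappa-2\big\}\ge\sqrt\kappa/25 .$$

(Use the first term for $\kappa\le400$ and the second otherwise.)

Form the stretches greedily. Each new stretch begins with a set whose aspect ratio to some set of the preceding stretch exceeds $\kappa$. The level intervals spanned by these pairs have disjoint interiors. Apply Lemma 3 with $D_0=\sqrt\kappa/25$. □

## V. A LAZY IMPLEMENTATION OF ISOTROPIZATION

Theorem 2 does not tell the algorithm where the stretches end. Checking the covariance at each step would cost as much as recomputing it, so we monitor a scalar instead.

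### A. The mean depth

For $x$ uniform in $\mathcal X(t)$, define the *mean depth* $g(t)\doteq\mathbb E[t-f(x)]$. Depths are differences of cost values, so they can be observed without knowing $f^*$. We assume that the maximum of the cost over $\mathcal X$ is known, as it is after one preliminary cut.

Consider the lifted sets

$$\widetilde{\mathcal X}(t)\doteq\{(x,s):x\in\mathcal X,\ f(x)\le s\le t\}\subset\mathbb R^{n+1}.$$

They are the sublevel sets of the cost $s$ over $\widetilde{\mathcal X}(R)$. Their volume is $V(t)g(t)$, and its derivative is $V(t)$. So $1/g$ plays the role of $r$ for the lifted problem. In particular, $g$ is nondecreasing and

$$t/(n+1)\le g(t)\le t. \tag{5}$$

*Lemma 4 (Lifting):* The covariance $\widetilde\Sigma(t)$ of the $x$-component of a uniform point of $\widetilde{\mathcal X}(t)$ satisfies $\Sigma(t)/C\preceq\widetilde\Sigma(t)\preceq C\,\Sigma(t)$.

**Proof.** This component has density $u(x)=(t-f(x))/g(t)$ relative to the uniform law on $\mathcal X(t)$. Under that law, $u$ is a nonnegative log-concave variable of mean one. Let $\ell$ be a nonconstant affine function. Cauchy–Schwarz and (F2) give $\mathbb E[u\ell^2]\le C\,\mathbb E\ell^2$. By (F1), the events $u\ge1/C$ and $\ell^2\ge\mathbb E\ell^2/C$ hold together with probability at least $1/2$. Hence also $\mathbb E[u\ell^2]\ge\mathbb E\ell^2/C$. Minimize over the constant term of $\ell$. □

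Given $0<\epsilon\le1/2$, set

$$L'\doteq L+\ln(3n+3),\qquad K\doteq\lceil2nL'+2\ln(4/\epsilon)\rceil,\qquad J\doteq\lceil\log_2\sqrt n\,\rceil,$$

$$B\doteq2\ln(8NK/\epsilon),\qquad\beta_j\doteq2^{-j}/(8BJ^2).$$

Let $j(k)$ be the largest $j\le J$ such that $2^j$ divides $k$; in particular, $j(0)=J$. For an integer $k$ and $j\le j(k)$, the algorithm uses the statistic

$$\hat G_{k,j}\doteq(t_{k-2^j}-t_k)\big(1/\hat g_k-1/\hat g_{k-2^j}\big).$$

**Algorithm 1** RCP with lazy isotropization

**Input:** $\mathcal X$, $N$, $\alpha$, $L$, $\epsilon$

**Output:** a feasible point, and a matrix $Y_k$ for each set

For $k=0,1,\dots,K$:

1. Let $\hat g_k$ be the average depth of $\lceil C\beta_{j(k)}^{-2}\ln(K/\epsilon)\rceil$ new uniform points of $\mathcal X_k$.
2. If $2(n+1)\hat g_k\le\alpha$, return one of these points and stop.
3. If $j(k)=J$, or if $\hat G_{k,j}>J^{-2}$ for some $j\le j(k)$ with $k-2^j\ge k_0$, then *refresh*: set $k_0\Leftarrow k$ and let $Y_k$ be the empirical covariance of $\lceil Cn\ln^C(nK/\epsilon)\rceil$ new uniform points of $\mathcal X_k$. Otherwise set $Y_k\Leftarrow Y_{k-1}$.
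4. Cut through the best of $N$ new uniform points of $\mathcal X_k$.

### B. Probabilistic analysis

*Theorem 3 (Cost of lazy isotropization):* There is an absolute constant $\kappa_0$ such that, for every problem (1), the following holds with probability at least $1-\epsilon$. Algorithm 1 returns an $\alpha$-optimal point, every set of the run satisfies $\mathsf{asp}(Y_k,\Sigma(t_k))\le\kappa_0$, and the total number of samples is at most

$$C\,(n^{3/2}+nN)\,L\,\ln^C(nNL/\epsilon).$$

**Proof.** Write $g_k=g(t_k)$. The cuts use their own samples, so we may regard them as continued after the algorithm stops. Each of the following four events fails with probability at most $\epsilon/4$.

- *All estimates satisfy $|g_k/\hat g_k-1|\le\beta_{j(k)}$.* This follows from (F2) and Bernstein's inequality.
- *Every refresh gives $\frac12\Sigma(t_k)\preceq Y_k\preceq2\Sigma(t_k)$.* This is the standard bound for empirical covariances of log-concave samples (truncation and the matrix Chernoff inequality; cf. [16]).
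- *For all $k<K$, $t_k-t_{k+1}\le Bg_k$.* By (F2), a depth exceeds $Bg_k$ with probability at most $2e^{-B/2}$, and the cuts use $NK$ points.
- *The level $t_K$ is below $\alpha'\doteq\alpha/(3n+3)$.* Otherwise (2) gives $\sum_{k<K}\xi_k\le nL'$. Since $\mathbb Ee^{-\xi_k}\le1/2$, this has probability at most $e^{nL'}2^{-K}$.

Assume that all four hold.

*Stopping.* Since $\beta_j\le1/8$, stopping at step $k$ implies $t_k<\alpha$ by (5). Not stopping implies $t_k\ge g_k\ge\frac78\hat g_k>\alpha'$. The algorithm therefore stops by step $K$, and it does so after the end of the run.

*Accuracy of the tests.* Let $j\le j(k)$ and $l=k-2^j\ge0$. The quantity $D$ of Lemma 1 for the lifted sets on $[t_k,t_l]$ is

$$G=(t_l-t_k)(1/g_k-1/g_l).$$

Both $k$ and $l$ are divisible by $2^j$, so both estimates have accuracy $\beta_j$. Monotonicity of $g$ gives $t_l-t_k\le2^jBg_l$. Therefore

$$|\hat G_{k,j}-G|\le\beta_j\Big(G+\frac{2(t_l-t_k)}{g_l}\Big)\le\frac G8+\frac1{4J^2}.$$

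A test that does not trigger a refresh thus has $G\le2/J^2$. A test that triggers one has $G\ge1/(2J^2)$.

*Quality of the matrices.* Let $k_0<k$ be the last refresh up to step $k$. No multiple of $2^J$ lies in $(k_0,k]$. Hence $[k_0,k]$ is a union of at most $2J$ consecutive dyadic intervals of length less than $2^J$. Each was tested without triggering a refresh.

By Lemma 1(i), the covariances of the lifted sets at $t_{k_0}$ and $t_k$ are at distance $\delta\le2J\cdot2/J=4$. Their $x$-blocks are therefore within a factor $e^8$ of each other. Lemma 4 now gives $\Sigma(t_k)/C\preceq Y_k\preceq C\,\Sigma(t_k)$.

*Number of samples.* Choose one triggering interval for each refresh caused by a test. These intervals have disjoint interiors, and their levels lie in $[\alpha',R]$. By Lemma 3 for the lifted problem, there are at most $2L'(1+J\sqrt{2n+2})$ of them. At most $1+K2^{-J}$ further refreshes have $j(k)=J$. Up to logarithmic factors, all refreshes together use $n^{3/2}L$ samples.

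For the depth estimates,

$$\sum_{k\le K}4^{j(k)}\le\sum_{j\le J}4^j\,(1+K2^{-j})\le C(n+K\sqrt n),$$

which gives the same order. The cuts use at most $NK$ samples. □

## VI. WORST-CASE LINEAR MATRIX INEQUALITIES

We now construct bodies whose shape changes as often as Theorem 2 permits. Each of $M$ constraints squeezes one direction, but it does so only near one level of the cost.

### A. The construction

Let $n$ be large, $m\doteq\lceil n/2\rceil$ and $d\doteq n-1-m$. For a parameter $1\le A\le m/1100$, put

$$\sigma\doteq A/m,\qquad\tau\doteq\sqrt{17\sigma},\qquad M\doteq\Big\lfloor\frac L{2\tau}-\frac12\Big\rfloor .$$

Then $4/\sqrt m<\tau\le1/8$, and

$$M\ge\frac L{4\tau}\ge\frac LC\sqrt{n/A}. \tag{6}$$

Let $\mathcal X^\circ$ be the set of $(s,z,y)\in\mathbb R\times\mathbb R^m\times\mathbb R^d$ such that

$$s\le1,\qquad z\ge0,\qquad(\mathbf 1^\top z)^2\le s,\qquad\|y\|^2\le(d+1)\sigma^2s .$$

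Given unit vectors $\Theta=(\theta_1,\dots,\theta_M)$ in $\mathbb R^d$, let $\mathcal X_\Theta\subset\mathcal X^\circ$ be defined by the additional constraints

$$|\theta_j^\top y|+\mathbf 1^\top z\le\tfrac12\big(e^{j\tau}s+e^{-j\tau}\big),\qquad j=1,\dots,M. \tag{7}$$

By Schur complements, $\mathcal X_\Theta$ is the feasible set of an LMI of size $n+3+2M$. We minimize $s$, so $f^*=0$, $R=1$ and $\alpha=e^{-L}$.

The $j$th *window* is the set of levels $t=e^{-2v_0}$ with $|v_0-j\tau|\le m^{-1/2}$. The $M$ windows are disjoint and lie in $[\alpha,1)$.

*Lemma 5 (Geometry of the windows):* There is an absolute constant $C_0\ge1$ such that the following holds for every $\Theta$.

(i) For all $0<t\le1$, $\operatorname{vol}\mathcal X_\Theta(t)\ge\operatorname{vol}\mathcal X^\circ(t)/(20A)$.

(ii) Let $t$ be in the $j$th window, and let $\theta$ be a unit vector with $|\theta^\top\theta_j|\le1/2$. Under the uniform law on $\mathcal X_\Theta(t)$,

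$$\operatorname{Var}(\theta_j^\top y)\le\frac{C_0\,t}{m^2},\qquad\operatorname{Var}(\theta^\top y)\ge\frac{A^2t}{C_0m^2}.$$

**Proof.** Take a uniform point of $\mathcal X^\circ(t)$, where $t=e^{-2v_0}$, and write

$$s=e^{-2v},\qquad u=1-\mathbf 1^\top z/\sqrt s,\qquad w=y/\sqrt s .$$

The variables $v,u,w$ are independent. The difference $v-v_0$ is exponential with rate $n+1$, we have $\mathbb P\{u>x\}=(1-x)^m$ on $[0,1]$, and $w$ is uniform in the ball of radius $\sigma\sqrt{d+1}$. The uniform law on $\mathcal X_\Theta(t)$ is obtained by conditioning on the event $E$ that (7) holds, that is,

$$|\theta_i^\top w|\le u+\cosh(v-i\tau)-1,\qquad i=1,\dots,M. \tag{8}$$

Fix $v$, and let $j\in\{1,\dots,M\}$ minimize $|v-j\tau|$. The variable $h\doteq\theta_j^\top w$ is symmetric and unimodal, with variance in $[\sigma^2/2,\sigma^2]$. Thus $\mathbb P\{|h|\le2\sigma\}\ge3/4$, and so $\mathbb P\{|h|\le1/m\}\ge3/(8A)$. The event

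$$F\doteq\{|h|\le1/m\le u\}$$

therefore has probability at least $3/(32A)$. It implies the $j$th inequality in (8).

Condition further on values of $(h,u)$ in $F$. The component of $w$ orthogonal to $\theta_j$ is uniform in a ball, with coordinate variance $\sigma^2-h^2/(d+1)$. Since $|h|\le\sigma$, every $\theta_i^\top w$ has conditional second moment at most $\sigma^2$. Using $\cosh x-1\ge x^2/2$ and Markov's inequality, the conditional probability that another inequality in (8) fails is at most

$$\sum_{i\ne j}\frac{4\sigma^2}{(v-i\tau)^4}\le\frac{8\sigma^2}{\tau^4}\sum_{l\ge0}\big(l+\tfrac12\big)^{-4}=\frac{8}{289}\cdot\frac{\pi^4}{6}<0.45 .$$

Hence $\mathbb P\{E\mid v\}\ge1/(20A)$, which proves (i).

If $|\theta^\top\theta_j|\le1/2$, then under the same conditioning $\theta^\top w$ has variance at least $\sigma^2/4$. By (F1), it lies in $[-\sigma/16,\sigma/16]$ with probability at most $1/4$. Consequently,

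$$\mathbb P\{E,\ |\theta^\top w|>\sigma/16\mid v\}\ge\frac1{36A}. \tag{9}$$

Now let $t$ be in the $j$th window, with $j$ fixed and $v$ random. Put $h=\theta_j^\top w$ and $q\doteq u+\cosh(v-j\tau)-1$. We have $\mathbb Eu^3\le6/m^3$, $|v-j\tau|\le m^{-1/2}+(v-v_0)$, and $\cosh x-1\le x^2e^{|x|}$. These give $\mathbb Eq^3\le C/m^3$.

The variable $h$ is independent of $q$ and has density at most $2/\sigma$. Since $E$ implies $|h|\le q$,

$$\mathbb P\{E\}\le\frac{4\,\mathbb Eq}\sigma\le\frac CA,\qquad\mathbb E[h^2\mathbf 1_E]\le\frac{4\,\mathbb Eq^3}{3\sigma}\le\frac C{Am^2}. \tag{10}$$

By symmetry, $y$ has mean zero given $E$. The second bound in (10), together with (i) and $s\le t$, gives the first assertion of (ii).

With probability $1-1/e$ we have $v-v_0\le1/(n+1)$. In that case $s\ge t/2$ and $|v-j\tau|<\tau/2$, so (9) applies with this $j$. Thus $\mathbb E[(\theta^\top y)^2\mathbf 1_E]\ge t\sigma^2/(CA)$. Dividing by $\mathbb P\{E\}\le C/A$ gives the second assertion. □

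*Lemma 6 (Windows are visited):* DCG on $\mathcal X_\Theta$ has a level $t_k$ in every window. RCP with $N\le e^{\sqrt n}/4$ has a level in any given window with probability at least $3/4$.

**Proof.** The volume of $\mathcal X^\circ(e^{-2v_0})$ is proportional to $e^{-(n+1)v_0}$. By Lemma 5(i), the log-volume of $\mathcal X_\Theta(t)$ drops across a window by at least

$$2(n+1)/\sqrt m-\ln(20A)\ge\sqrt n.$$

DCG cannot jump over a window, because $\xi_k\le1$. For RCP, consider the step that crosses the top of the window. It also crosses the bottom with probability at most

$$\sup_{x\ge0}\ \mathbb P\{\xi_0>x+\sqrt n\mid\xi_0\ge x\}\le Ne^{-\sqrt n}.\qquad\square$$

### B. Lower bounds

*Theorem 4 (Sharpness of Theorem 2):* There is an absolute constant $C$ with the following property. For $n\ge C$, $L\ge1$ and $2\le\kappa\le n^2/C$, there is a semidefinite program in $n$ variables on which DCG has

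$$p_\kappa\ge\sqrt n\,\kappa^{-1/4}L/C .$$

The same bound holds for $\mathbb Ep_\kappa$ under RCP with $N\le e^{\sqrt n}/4$.

**Proof.** Take $A=2C_0\sqrt\kappa$, and let the $\theta_j$ alternate between two orthogonal vectors. Let $t$ and $t'$ lie in windows $j$ and $j+1$. By Lemma 5(ii), passing from $t$ to $t'$ multiplies the variance along $\theta_j$ by at least $(A/C_0)^2t'/t$. It multiplies the variance along $\theta_{j+1}$ by at most $(C_0/A)^2t'/t$. Hence

$$\mathsf{asp}(\Sigma(t),\Sigma(t'))\ge(A/C_0)^2>\kappa.$$

Choose one level of the run in each visited window. Each adjacent pair of visited windows then forces a different boundary between stretches. Lemma 6 gives $p_\kappa\ge M$ for DCG and $\mathbb Ep_\kappa\ge M/2$ for RCP. Now use (6). □

Many shapes need not require many samples: in this example, two matrices could be reused. To rule out such savings, we hide a new direction in each window.

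A *tracker* is a possibly randomized procedure that runs RCP and sees its samples. It may also draw uniform points from any sublevel sets $\mathcal X(t)$, at adaptively chosen levels, but it has no other access to the body. It *succeeds with tolerance $\kappa$* if it completes the run and outputs positive definite matrices $Y_k$ with $\mathsf{asp}(Y_k,\Sigma(t_k))\le\kappa$ for all sets of the run. The output may be postponed until the end.

*Theorem 5 (Necessary number of samples):* There is an absolute constant $C$ with the following property. Let $n\ge C$, $L\ge1$, $2\le\kappa\le n/C$ and $N\le e^{\sqrt n}/4$. Suppose that a tracker draws at most $Q$ points in total, and succeeds with tolerance $\kappa$ with probability at least $1/2$ on every body $\mathcal X_\Theta$ with $A=2C_0\kappa$. Then

$$Q\ge\frac{n^{3/2}L}{C\sqrt\kappa\,\ln\kappa}.$$

**Proof.** We compare the information needed with the information in one sample, as [13] does for membership queries and one hidden direction.

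Let $\mathcal T$ be a maximal set of unit vectors of $\mathbb R^d$ whose pairwise inner products are at most $1/2$ in absolute value. For any unit $\theta'$, the set $\{\theta:|\theta^\top\theta'|>1/2\}$ has normalized spherical measure at most $2e^{-d/8}$. Hence $|\mathcal T|\ge e^{d/8}/2$. Draw $\theta_1,\dots,\theta_M$ independently and uniformly from $\mathcal T$. Let $Z$ be the record of the tracker, consisting of its internal randomness and all its samples.

Suppose that the tracker succeeds and that $t_k$ lies in window $j$. Regard vectors of $\mathcal T$ as vectors of $\mathbb R^n$ supported on the $y$-coordinates. By Lemma 5(ii), every $\theta\in\mathcal T\setminus\{\theta_j\}$ satisfies

$$\frac{\theta^\top Y_k\theta}{\theta_j^\top Y_k\theta_j}\ge\frac1{\kappa^2}\cdot\frac{A^2}{C_0^2}=4 .$$

So $\theta_j$ is the unique minimizer of $\theta^\top Y_k\theta$ over $\mathcal T$. By Lemma 6, it can be recovered from $Z$ with probability at least $1/4$. Fano's inequality and the independence of the $\theta_j$ bound the mutual information from below:

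$$I(\Theta;Z)\ge\sum_{j=1}^MI(\theta_j;Z)\ge M\big(\tfrac14\ln|\mathcal T|-\ln2\big)\ge Mn/C .$$

Given the past and $\Theta$, each new sample is uniform in $\mathcal X_\Theta(t)$, where $t$ is determined by the past. By Lemma 5(i), its relative entropy with respect to the uniform law on $\mathcal X^\circ(t)$ is at most $\ln(20A)$. The latter law does not depend on $\Theta$. The chain rule therefore gives

$$I(\Theta;Z)\le Q\ln(20A).$$

Combine the two bounds with (6). □

*Remark 1 (Sample complexity of tracking):* Algorithm 1 becomes a tracker with a fixed budget if it is halted when it exceeds the bound of Theorem 3. Fix any tolerance $\kappa\ge\max\{\kappa_0,2\}$, and let $N\le\sqrt n$. For large $n$, Theorems 3 and 5 show that the worst-case number of samples needed for tracking is $n^{3/2}L$, up to factors polylogarithmic in $nL$.

## VII. CONCLUSIONS

Under exact uniform sampling, the assumption that successive RCP sets have similar geometry holds in an amortized sense. For fixed $N$, it fails on average at only $O(L+\ln n)$ steps. The small changes can still accumulate into order $\sqrt n\,L$ substantial ones, and no more. Following them within a large constant factor takes $\tilde\Theta(n^{3/2}L)$ samples in the worst case, and semidefinite programs attain both bounds.

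We have not optimized the constant $\kappa_0$, and we report no numerical experiments. Theorem 5 does not cover procedures that inspect the LMI data or call a boundary oracle, and the cost of tracking in those models is not determined here.
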